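\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,natbib,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\begin{center}
{\large\sc Nonnegative bandwidth dependent kernels: how much can be gained in $L_1$?}\\[.2in]
Claude. Autonomous unpublished manuscript\\[.2in]
\end{center}

\noindent\textbf{Abstract.} We find the smallest asymptotic $L_1$ risk of a kernel density estimator whose kernel is nonnegative but may depend arbitrarily on the sample size. It is given by the classical formula, with $f''$ replaced by the best L\'evy generator applied to $f$. The Epanechnikov kernel with its best bandwidth can be beaten by an arbitrarily large factor, even for symmetric log-concave densities. For densities with $k$ inflection points the largest factor is of exact order $(\log k)^{1/5}$. Nevertheless, for every density the risk is at least $(c_*+o(1))n^{-2/5}$, where the sharp constant $c_*$ lies between $0.985$ and $0.995$. This improves the classical universal bound even for fixed kernels.\\[.1in]

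\noindent\textbf{AMS-MS Classification.} 62G07, 62G20, 60G51.

\section{Introduction}
Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with density $f$ on $\R$. For an integrable $H$ with $\int H=1$, put
\begin{equation*}
f_{n,H}(x)=\frac1n\sum_{j=1}^nH(x-X_j),\qquad R_n(f,H)=E\int|f_{n,H}-f|.
\end{equation*}
The usual kernel estimator takes $H=S_hK$, where $(S_hK)(x)=h^{-1}K(x/h)$ and $K$ is fixed. Its risk is governed by the bias $\int|f*H-f|$ and the variation $E\int|f_{n,H}-f*H|$.

\citet{MM} showed that the bias can be lowered by letting the kernel change with the bandwidth. Write $\alpha_j(K)=\int t^jK(t)dt$. For second order kernels $K_n$ with $\alpha_2(K_n)\to0$ and $\{t^2K_n(t)\}$ uniformly integrable, they obtain a bias of order $o(h^2)$. The kernels they construct take negative values, so the estimates need not be densities. This cannot be avoided: if $K_n\ge0$ and $\alpha_2(K_n)\to0$, then $\int K_n^2\to\infty$. We ask whether dependence on the bandwidth is of any use when the kernels must be \emph{nonnegative}. Since $S_hK_n$ is then an arbitrary density, the question is how
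\begin{equation*}
R_n^+(f)=\inf_{H\text{ a density}}R_n(f,H)\qquad\text{compares with}\qquad R_n^E(f)=\inf_{h>0}R_n(f,S_hK^E).
\end{equation*}
Here $K^E(t)=\frac34(1-t^2)_+$ is the kernel of \citet{Ep}, asymptotically the best fixed nonnegative kernel of order two.

Fixed kernels have been studied in detail. The limit of $n^{2/5}R_n^E(f)$ comes from \citet{DP} and \citet{HW}, and \citet{WD} evaluated it numerically in a search for densities that are easy to estimate. \citet{DP} proved that $\liminf n^{2/5}R_n^E(f)\ge0.607$ for every $f$. The triangular density minimizes $(\int\sqrt f)^4\int|f''|$ \citep[Chapter 5]{DG}, which raises the bound to $0.878\ldots$, commonly quoted as $0.86$. For kernels that depend on $n$, \citet{D88} gave lower bounds under a mild restriction on the sequence. We know of no earlier determination of the limit of $n^{2/5}R_n^+(f)$, or of the sharp universal constant.

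Theorem \ref{t1} gives the limit. Asymptotically, only two modifications of $K^E$ matter: a shift of order $h^2$, and the transfer of a mass of order $h^2$ to distances of order one. Neither increases the variation, and both can cancel bias. Corollary \ref{c1} characterizes the densities for which they lower the risk, and Theorem \ref{t2} gives the exact order of the largest gain. Theorem \ref{t3} gives the sharp universal lower bound, which is the same for $R_n^+$ and $R_n^E$. All of these results concern the best choice for a given $f$. We do not study data-driven choices.

\section{Main results}
Throughout, $h=n^{-1/5}$, $\|\cdot\|_p$ is the norm of $L_p(\R)$, $\hat g(\xi)=\int e^{-i\xi x}g(x)dx$, and $c,C$ are positive constants that may change from line to line. Let $\mathcal W$ be the space of $g\in L_1$ with $g'$ absolutely continuous and $g',g''\in L_1$. Let $\mathcal F$ be the set of densities in $\mathcal W$ with finite variance; these have $\int\sqrt f<\infty$. For a standard normal $Z$, with density $\varphi$ and distribution function $\Phi$, put
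$$\Psi(z,v)=E|z+vZ|.$$
This is a norm on $\R^2$, nondecreasing in $|z|$ and $|v|$, and $\max\{|z|,\sqrt{2/\pi}\,|v|\}\le\Psi(z,v)\le|z|+|v|$.

We use three standard facts. First, every density $K$ satisfies
\begin{equation}\label{ep}
\alpha_2(K)\|K\|_2^4\ge9/125,
\end{equation}
with equality for rescalings of $K^E$ \citep{Ep}. We write $K^{(a)}$ for the rescaling with $\alpha_2=2a$, so that $\|K^{(a)}\|_2=\kappa a^{-1/4}$ with $\kappa=(9/250)^{1/4}$. Second, if $f\in\mathcal W$ and $\omega$ is the $L_1$ modulus of continuity of $f''$, Taylor's formula gives
\begin{equation}\label{taylor}
\|f(\cdot-y)-f+yf'-\tfrac12y^2f''\|_1\le\tfrac12y^2\omega(|y|).
\end{equation}
Third, let $Y$ be a sum of independent centered variables, each bounded in absolute value by $\beta$, and let $\sigma^2=EY^2$. The mean central limit theorem \citep{Go} implies $|Eg(Y)-Eg(\sigma Z)|\le\beta$ for all $1$-Lipschitz $g$. Hence, for bounded densities $K_n$, the process $Y_n=h^{-2}(f_{n,S_hK_n}-f*S_hK_n)$ satisfies
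\begin{equation}\label{clt}
\sup_z\big|E|z+Y_n(x)|-\Psi(z,\sigma_n(x))\big|\le h^2\|K_n\|_\infty,\qquad \sigma_n^2=EY_n^2=f*S_h(K_n^2)-h(f*S_hK_n)^2.
\end{equation}

Let $\mathcal A$ be the set of L\'evy generators
\begin{equation*}
Ag=g''-bg'+\int[g(\cdot-y)-g]\,\nu(dy),
\end{equation*}
where $b\in\R$ and $\nu$ is a finite nonnegative measure. It contains $A_0g=g''$. Define
\begin{equation*}
J(f,A)=\inf_{a>0}\int\Psi\big(aAf,\kappa a^{-1/4}\sqrt f\big),\qquad C_E(f)=J(f,A_0),\qquad C_+(f)=\inf_{A\in\mathcal A}J(f,A).
\end{equation*}
Our lower bounds on the risk rest on the following lemma, which assumes no regularity of $f$ or of the kernels.

\begin{lemma}\label{l1}
Let $f$ and $H_n$ be densities such that $n^{2/5}R_n(f,H_n)\to\ell<\infty$ along a subsequence.

\noindent a) We have $\int\sqrt f<\infty$, and the distribution $f''$ is a signed measure of finite total variation $\|f''\|$.

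\noindent b) Fix $\eps>0$, and put $K_n=(S_{1/h}H_n)*S_\eps K^E$ and $B_n=h^{-2}(f*S_hK_n-f)$. Along a further subsequence, $K_n$ converges in $L_1$ to a bounded density $K$ with $\alpha_2(K)<\infty$, and
\begin{equation}\label{red}
\limsup\int\Psi\big(B_n,\|K\|_2\sqrt f\big)\le\ell+\eps^2\|f''\|.
\end{equation}
\end{lemma}
\begin{proof}
We pass to subsequences without changing notation. By Jensen's inequality, $\|f*H_n-f\|_1\le R_n(f,H_n)\le Ch^2$. Thus $|1-\hat H_n|\le Ch^2$ on an interval $[0,\xi_0]$ on which $|\hat f|\ge1/2$. Integrating the real part over this interval, and then taking the imaginary part at $\xi_0$, we get
\begin{equation}\label{mom}
\int\min\{y^2,1\}H_n(y)dy\le Ch^2,\qquad\Big|\int_{-1}^1yH_n(y)dy\Big|\le Ch^2.
\end{equation}
As in the classical proof of the L\'evy--Khintchine formula, we extract weak limits. The densities $S_{1/h}H_n$ converge to a probability measure $\mu$ with finite second moment. The measures $\gamma_n(dy)=h^{-2}y^2H_n(y)dy$ on $[-1,1]$ converge to a finite measure $\gamma$, and $\gamma\{0\}\ge\int t^2\mu(dt)$.

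The densities $K_n$ are bounded by $1/\eps$ and converge pointwise to $K=\mu*S_\eps K^E$. By Scheff\'e's lemma, $K_n\to K$ in $L_1$, and so $K_n^2\to K^2$ in $L_1$. Consequently $f*S_hK_n\to f$ and $f*S_h(K_n^2)\to\|K\|_2^2f$ in $L_1$, and almost everywhere along a subsequence. With $\sigma=\|K\|_2\sqrt f$, \eqref{clt} gives
\begin{equation}\label{dn}
d_n(x):=\sup_z\big|E|z+Y_n(x)|-\Psi(z,\sigma(x))\big|\to0\quad\text{for almost every }x.
\end{equation}
Convolution with a density contracts $L_1$, so $E\|Y_n\|_1\le h^{-2}E\|f_{n,H_n}-f*H_n\|_1\le2h^{-2}R_n(f,H_n)$. By Fatou's lemma,
$$\sqrt{2/\pi}\,\|\mu*S_\eps K^E\|_2\int\sqrt f\le2\ell.$$
Hence $\int\sqrt f<\infty$. Since $\eps$ is arbitrary, $\mu$ is not the point mass at zero. Therefore $\gamma\{0\}>0$.

Next let $F=f*\eta$, where $\eta$ is a smooth density with compact support. Put $T(y)=y^{-2}(F(\cdot-y)-F+yF')$ and $T(0)=F''/2$. The map $T:\R\to L_1$ is continuous, and $\|T(y)\|_1\le\|F''\|_1/2$. From $\|F*H_n-F\|_1\le Ch^2$ and \eqref{mom} we obtain $\|\int T\,d\gamma_n\|_1\le C(1+\|F'\|_1)$, and the same bound follows for $\gamma$. Choose $\delta>0$ with $\gamma\{0<|y|\le\delta\}\le\gamma\{0\}/2$. For $|y|>\delta$ we have $\|T(y)\|_1\le2\delta^{-2}+\delta^{-1}\|F'\|_1$. Thus
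$$\tfrac14\gamma\{0\}\|F''\|_1\le C(1+\|F'\|_1),$$
with $C$ independent of $\eta$. The bound on $T(r)$ also gives $\|F'\|_1\le2/r+r\|F''\|_1/2$ for every $r>0$. Taking $r$ small, we see that $\|F''\|_1$ is bounded uniformly in $\eta$. This proves a).

Finally, $f_{n,S_hK_n}=f_{n,H_n}*S_{\eps h}K^E$, and a) gives $\|f*S_{\eps h}K^E-f\|_1\le\eps^2h^2\|f''\|$. Therefore $\limsup\int E|B_n+Y_n|\le\ell+\eps^2\|f''\|$. Since $E|B_n+Y_n|\ge|B_n|$, we have $\Psi(B_n,\sigma)\le E|B_n+Y_n|+\min\{d_n,\sigma\}$. Now \eqref{red} follows by dominated convergence.
\end{proof}

In the next theorem the second limit is the classical one. We include it because it comes from the same proof.

\begin{theorem}\label{t1}
For every $f\in\mathcal F$, $n^{2/5}R_n^+(f)\to C_+(f)$ and $n^{2/5}R_n^E(f)\to C_E(f)$.
\end{theorem}
\begin{proof}
Fix $a>0$ and $A\in\mathcal A$. For large $n$,
\begin{equation}\label{ker}
H_n=\mu_n*S_hK^{(a)},\qquad\text{where }\ \mu_n=(1-ah^2\nu(\R))\,\delta_{abh^2}+ah^2\nu,
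\end{equation}
is a density. In $L_1$ we have $h^{-2}(\mu_n*f-f)\to a(Af-f'')$ and, by \eqref{taylor}, $h^{-2}(f*S_hK^{(a)}-f)\to af''$. Hence $h^{-2}(f*H_n-f)\to aAf$.

Define $Y_n$, $\sigma_n$, $\sigma$ and $d_n$ using $K_n=K=K^{(a)}$. Since $f$ is bounded and continuous, \eqref{clt} gives $d_n\to0$ pointwise. Moreover, $d_n\le\sigma_n+\sigma$, and $\int(1+x^2)(\sigma_n+\sigma)^2dx$ is bounded because $f$ has a variance. The Cauchy--Schwarz inequality and Vitali's theorem give $E\|Y_n\|_1=O(1)$ and $\int d_n\to0$. The centered part of $h^{-2}f_{n,H_n}$ is $\mu_n*Y_n$, and $E\|\mu_n*Y_n-Y_n(\cdot-abh^2)\|_1=O(h^2)$. After a translation by $abh^2$,
\begin{equation*}
n^{2/5}R_n(f,H_n)=\int E|aAf+Y_n|+o(1)\to\int\Psi\big(aAf,\kappa a^{-1/4}\sqrt f\big).
\end{equation*}
This proves both upper bounds.

Conversely, let $\ell=\liminf n^{2/5}R_n^+(f)$. Choose $H_n$ attaining $\ell$ along a subsequence, and apply Lemma \ref{l1}. Put $a=\alpha_2(K)/2$. Take $M_n\to\infty$ so slowly that $M_nh\to0$ and $M_n^2\|K_n-K\|_1\to0$. Then $\int_{|t|\le M_n}t^2K_n\to2a$. In
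$$B_n=h^{-2}\int[f(\cdot-ht)-f]K_n(t)dt,$$
apply \eqref{taylor} on $|t|\le M_n$ and leave the rest unchanged. This gives $\|B_n-aA_nf\|_1\to0$, where $A_n\in\mathcal A$ has
\begin{equation*}
b_n=\frac1{ah}\int_{|t|\le M_n}tK_n(t)dt,\qquad\nu_n(dy)=\frac1{ah^2}\mathbf 1_{\{|y|>M_nh\}}(S_hK_n)(y)dy.
\end{equation*}
By \eqref{ep}, $\|K\|_2\ge\kappa a^{-1/4}$. So \eqref{red} yields $C_+(f)\le\ell+\eps^2\|f''\|_1$, and we let $\eps\to0$.

For $R_n^E$ we argue in the same way with $H_n=S_{c_nh}K^E$. By \eqref{mom}, $c_n$ is bounded along the subsequence. The $K_n$ are therefore even and supported in a common compact set, so $A_n=A_0$ for large $n$.
\end{proof}

\noindent\textbf{Remark 1.} The variation with the kernel \eqref{ker} never exceeds that with $S_hK^{(a)}$, since $\|\mu_n*Y_n\|_1\le\|Y_n\|_1$. The rescaled kernels $K_n=S_{1/h}H_n$ converge to $K^{(a)}$. However, if $\nu$ has mass away from zero, $\{t^2K_n(t)\}$ is not uniformly integrable. Thus $\nu$ acts through the tail term that the hypothesis of \citet{MM} makes negligible. There is no such effect in $L_2$: we have $|\widehat{Af}(\xi)|\ge\xi^2|\hat f(\xi)|$, and hence $\|Af\|_2\ge\|f''\|_2$ for every $A\in\mathcal A$.

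\medskip
For $f\in\mathcal F$ the integral defining $J(f,A_0)$ tends to infinity as $a\to0$ or $a\to\infty$, so it has a minimizer $a_0$. Put $w_f=2\Phi\big(a_0^{5/4}f''/(\kappa\sqrt f)\big)-1$ where $f>0$, and $w_f=1$ where $f=0$.

\begin{corollary}\label{c1}
For $f\in\mathcal F$, $R_n^E(f)/R_n^+(f)\to1$ if and only if $Ew_f(X+y)\ge Ew_f(X)$ for all $y\in\R$.
\end{corollary}
\begin{proof}
The operators $P=A-A_0$ form a convex cone, and $C_+(f)$ is the infimum of the jointly convex function $(a,P)\mapsto\int\Psi(af''+Pf,\kappa a^{-1/4}\sqrt f)$. So $C_+(f)=C_E(f)$ if and only if all its directional derivatives at $(a_0,0)$ are nonnegative. Since $\Psi$ is Lipschitz, we may differentiate under the integral. For $v>0$, $\Psi$ is smooth and $\partial_z\Psi(z,v)=2\Phi(z/v)-1$. Almost everywhere on $\{f=0\}$ we have $f'=f''=0$ and $Pf\ge0$. The derivative in $a$ vanishes at $a_0$. With $m(y)=Ew_f(X+y)$, the directional derivative is therefore
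$$\int w_fPf=bm'(0)+\int[m(y)-m(0)]\nu(dy).$$
It is nonnegative for all $b$ and $\nu$ exactly when $m$ has a global minimum at zero.
\end{proof}

\noindent\textbf{Remark 2.} A shift alone can reduce the bias for ordinary densities. Let $f(x)=x^2e^{-x}/2$ for $x>0$, with inflection points $x_\pm=2\pm\sqrt2$. The derivative of $\|f''-bf'\|_1$ at $b=0$ is $2(f(x_+)-f(x_-))\ne0$. So a shift of order $h^2$ lowers the leading term of the bias and leaves the variation unchanged.

\medskip
We turn to the size of the gain. The elementary bounds on $\Psi$ show that $J(f,A)$ is within absolute constant factors of $\|Af\|_1^{1/5}(\int\sqrt f)^{4/5}$. Hence
\begin{equation}\label{ratio}
c\sup_{A\in\mathcal A}\frac{\|f''\|_1}{\|Af\|_1}\le\Big(\frac{C_E(f)}{C_+(f)}\Big)^5\le C\sup_{A\in\mathcal A}\frac{\|f''\|_1}{\|Af\|_1}.
\end{equation}
For symmetric $A$, the map $Af\mapsto f''$ is a L\'evy multiplier. For such multipliers, $L_p$ bounds with $1<p<\infty$ go back to \citet{BB}, and weak type $(1,1)$ bounds are proved by \citet{BHV}. We need an endpoint estimate of a different kind. Put
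$$V_k(v)=\sup_{x_0<\dots<x_k}\sum_{i=1}^k|v(x_i)-v(x_{i-1})|.$$

\begin{lemma}\label{l2}
There is an absolute constant $C$ such that $V_k(g')\le C(\log k)\|Ag\|_1$ for all $g\in\mathcal W$, $A\in\mathcal A$ and $k\ge2$.
\end{lemma}
\begin{proof}
All constants in this proof are absolute. Let $v=Ag$. By homogeneity we may assume $\|v\|_1\le1$ and prove $V_k(g')\le C\log k$. We have $\hat v=-\psi\hat g$, where $\psi(\xi)=\xi^2+ib\xi+\int(1-e^{-i\xi y})\nu(dy)$.

\emph{Step 1: a quantity that increases with the scale.} Let $\tau(t)=\max\{-1,\min\{t,1\}\}$. For $r>0$, let $\nu_r$ be $r^2$ times the image of $\nu$ under $y\mapsto y/r$, and put
$$D(r)=1+\tfrac12\int\tau^2d\nu_r,\qquad p(r)=\int|\tau|^3d\nu_r,\qquad\beta(r)=rb+\int\tau\,d\nu_r.$$
Write $D_j,p_j,\beta_j$ for the values at $r=2^j$, $j\in\mathbb Z$. At this scale the symbol is
\begin{equation}\label{sym}
\psi_j(\xi):=r^2\psi(\xi/r)=D_j\xi^2+i\beta_j\xi+\int\big(1-e^{-i\xi t}-i\xi\tau(t)-\tfrac12\xi^2\tau(t)^2\big)\nu_r(dt).
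\end{equation}
Note that $D(r)=1+\frac12\int\min\{|y|,r\}^2d\nu$ and $rp(r)=\int\min\{|y|,r\}^3d\nu$. Differentiation gives $(D-p/3)'(r)=p(r)/(3r)$. As $rp(r)$ is nondecreasing, $D-p/3$ increases by at least $p(r)/6$ between $r$ and $2r$. Also $|\beta(2r)-2\beta(r)|\le2r^2\nu\{|y|>r\}\le2p(r)$. Define
$$G_j=D_j-p_j/3+|\beta_j|/24,\qquad e_j=p_j+|\beta_j|.$$
These observations and $p_j\le2(D_j-1)$ give
\begin{equation}\label{G}
G_j\ge1,\qquad|G_j-D_j|\le e_j\le24G_j,\qquad G_{j+1}-G_j\ge e_j/24.
\end{equation}

\emph{Step 2: estimates at one scale.} Fix a smooth even $\chi$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let $\theta(\xi)=\chi(\xi)-\chi(2\xi)$, which is supported in $1/2\le|\xi|\le2$. Let $P_j$ be the Fourier multiplier with symbol $\chi(2^j\xi)$, and let $\Delta_j=P_j-P_{j+1}$. These operators are uniformly bounded on $L_1$. We claim that
\begin{equation}\label{three}
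\|\Delta_jg''\|_1\le C,\qquad\|\Delta_jv-G_j\Delta_jg''\|_1\le C_0e_j\|\Delta_jg''\|_1,\qquad\|\Delta_jg'\|_\infty\le CG_j^{-1/2}.
\end{equation}
Let $\|\cdot\|_*$ denote the $L_1$ norm of the inverse Fourier transform; it is invariant under dilations. For $s>0$, $e^{-s(\psi_j-\xi^2)}$ is the Fourier transform of a shifted compound Poisson law. The first estimate follows from
$$\|\theta\xi^2/\psi_j\|_*\le\int_0^\infty\|\theta\xi^2e^{-s\xi^2}\|_*ds\le C\int_0^\infty(1+s)^2e^{-s/4}ds.$$

For the second, fix a smooth $\tilde\theta$ with compact support away from zero and equal to $1$ on the support of $\theta$. After multiplication by $\tilde\theta\xi^{-2}$, the integrand in \eqref{sym} has $\|\cdot\|_*$ norm at most $C|\tau(t)|^3$. This follows from Taylor's formula with integral remainder if $|t|\le1$, and term by term if $|t|>1$. Together with \eqref{G}, it gives $\|\tilde\theta(\psi_j/\xi^2-G_j)\|_*\le C_0e_j$, as required.

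For the third, Fourier inversion gives $\|\Delta_jg'\|_\infty\le C\int_{1/2}^2|\psi_j|^{-1}d\xi$. We use the convexity argument from the Fourier proof of the Kolmogorov--Rogozin inequality \citep{Es}. Let $m=\int\tau^2d\nu_r$. If $m>0$, Jensen's inequality for the probability measure $\tau^2\nu_r/m$ yields
$$\int_{1/2}^2\frac{d\xi}{\operatorname{Re}\psi_j}\le\sup_{t\ne0}\int_{1/2}^2\frac{d\xi}{\frac14+m(1-\cos\xi t)/\tau(t)^2}\le CD_j^{-1/2}.$$
Indeed, for $|t|\le1$ the denominator is at least $\frac14+cm$. For $|t|>1$, substitute $z=\xi|t|$, cover the range by at most $2|t|$ periods, and use $\int_0^{2\pi}(\frac14+m(1-\cos z))^{-1}dz=2\pi(\frac1{16}+\frac m2)^{-1/2}$. The bound is trivial if $m=0$. Furthermore, $|\operatorname{Im}\psi_j-\beta_j\xi|\le C_1D_j$ on $[1/2,2]$ by \eqref{sym}. If $|\beta_j|\ge4C_1D_j$, then $|\psi_j|\ge|\beta_j|/4\ge cG_j$ there. Otherwise $G_j\le CD_j$. The third estimate follows in both cases.

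\emph{Step 3: summation over scales.} Fix $M$ and consider only $|j|\le M$. Call $j$ regular if $C_0e_j\le G_j/2$, and irregular otherwise. By \eqref{G}, $G_j$ is nondecreasing and grows by a factor of at least $1+c$ after each irregular index. So the $i$th irregular index has $G_j\ge(1+c)^{i-1}$. By \eqref{three},
\begin{equation}\label{irr}
\sum_{j\text{ irregular}}V_k(\Delta_jg')\le C\sum_{i\ge0}\min\{1,k(1+c)^{-i/2}\}\le C\log k,\qquad\sum_{j\text{ irregular}}G_j^{-1}\le C.
\end{equation}
For regular $j$, the second estimate in \eqref{three} gives $\|\Delta_jg''\|_1\le2\|\Delta_jv\|_1/G_j$. Using it once more, and then \eqref{G}, we get
\begin{equation}\label{tel}
\|\Delta_jg''-G_j^{-1}\Delta_jv\|_1\le Ce_jG_j^{-2}\le C(G_j^{-1}-G_{j+1}^{-1}).
\end{equation}
Since $G_j^{-1}$ is monotone and at most one, summation by parts gives $\|\sum_{|j|\le M}G_j^{-1}\Delta_jv\|_1\le C$. By \eqref{irr}, the same holds for the sum over regular indices. Summing \eqref{tel}, we conclude that $\|\sum_{j\text{ regular}}\Delta_jg''\|_1\le C$. With \eqref{irr}, this shows that $V_k(P_{-M}g'-P_{M+1}g')\le C\log k$. As $g'$ is bounded, continuous and integrable, $P_{-M}g'-P_{M+1}g'\to g'$ pointwise when $M\to\infty$. The lemma follows.
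\end{proof}

Let $\mathcal F_k$ consist of the $f\in\mathcal F$ for which $\R$ can be divided into at most $k$ intervals, on each of which $f$ is convex or concave.

\begin{theorem}\label{t2}
There are absolute constants $c,C>0$ such that, for all $k\ge3$,
$$c(\log k)^{1/5}\le\sup_{f\in\mathcal F_k}\ \lim_{n\to\infty}\frac{R_n^E(f)}{R_n^+(f)}\le C(\log k)^{1/5}.$$
The lower bound already holds for even unimodal densities with compact support. The limit is also unbounded over the even log-concave densities in $\mathcal F$.
\end{theorem}
\begin{proof}
For $f\in\mathcal F_k$ we have $\|f''\|_1=V_k(f')$. So the upper bound follows from Theorem \ref{t1}, \eqref{ratio} and Lemma \ref{l2}.

For the lower bound we use the classical fact that the Laplacian in the plane does not control a pure second derivative in $L_1$ \citep[see][]{Or}. Long jumps will play the part of the second coordinate; \citet{KP} use Poisson jumps in a related way. For an integer $N\ge4$ and $\rho=(x^2+y^2)^{1/2}$, put
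$$U(x,y)=\log\frac{1+N^2}{1+\rho^2}-\frac{N^2-\rho^2}{1+N^2}\quad\text{if }\rho\le N,\qquad U(x,y)=0\quad\text{otherwise}.$$
This function has a Lipschitz gradient, $0\le U\le\log(1+N^2)$, $|U_x|\le1$ and $|U_{xx}|\le4$. Define
$$q(x)=\sum_{|j|\le N}U(x-2Nj,j),\qquad Ag=g''+g(\cdot-2N)+g(\cdot+2N)-2g.$$
Then $A\in\mathcal A$, and $q\in\mathcal W$ is even and supported in $[-T,T]$, where $T=3N^2$. For $|x|\le N$ and $j\in\mathbb Z$,
$$(Aq)(x+2Nj)=U_{xx}(x,j)+U(x,j+1)+U(x,j-1)-2U(x,j).$$
In the disc $\rho<N$ we have $U_{xx}+U_{yy}=4(1+N^2)^{-1}-4(1+\rho^2)^{-2}$ and $|U_{yyyy}|\le C(1+\rho)^{-4}$. Hence the right-hand side above is $O((1+\rho)^{-4}+N^{-2})$ when $\rho=(x^2+j^2)^{1/2}\le N-1$. When $|\rho-N|<1$ it is $O(N^{-2})$, as are the second derivatives of $U$ nearby. When $\rho\ge N+1$ it vanishes. Integrating in $x$ and summing in $j$ gives $\|Aq\|_1\le C$. On the other hand,
$$\|q''\|_1\ge\sum_{1\le j\le N/4}|U_x(j,j)|\ge\sum_{1\le j\le N/4}\frac1{2j}\ge c\log N.$$

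We now place copies of $q$ on the sides of a tent. For an integer $M\ge1$ let $r=3T(M+1)$, and let $g_0$ be the convolution of $(r-|x|)_+$ with the uniform density on $[-\frac12,\frac12]$. Then $g_0\in\mathcal W$ is even and log-concave, and it equals $r-|x|$ for $\frac12\le|x|\le r-\frac12$. Also $\|Ag_0\|_1\le(1+4N^2)\|g_0''\|_1=4(1+4N^2)$. For $0<\eta_i\le1$ put
$$g(x)=g_0(x)+\sum_{i=1}^M\eta_i\,q(r-|x|-3Ti),\qquad f=g\Big/\!\int g.$$
The $2M$ copies of $q$ have disjoint supports, which lie where $g_0$ is linear. Since $|q'|\le1$, $f$ is an even unimodal density in $\mathcal F$ with compact support. If $\sum\eta_i\ge N^2$, then
\begin{equation}\label{gain}
\frac{\|f''\|_1}{\|Af\|_1}\ge\frac{c(\log N)\sum\eta_i}{N^2+\sum\eta_i}\ge\frac c2\log N.
\end{equation}

First take $\eta_i=1$ and $M=N^2$. Inside the disc, $U_{xx}(\cdot,j)$ is a rational function with at most four zeros. So $f\in\mathcal F_k$ whenever $k\ge CN^3$, and \eqref{ratio} and \eqref{gain} give the lower bound for large $k$. For the remaining $k$ it suffices that $R_n^E\ge R_n^+$ and $g_0/\int g_0\in\mathcal F_3$.

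Next take $\eta_i=1/(100Ti)$, with $M$ so large that $\sum\eta_i\ge N^2$. On the supports of the $i$th pair of copies we have $|g'|\ge\frac12$, $g\le5Ti$ and $|g''|\le4\eta_i$. Thus $gg''\le\frac15<(g')^2$ there. Elsewhere $g=g_0$. Hence $f$ is log-concave, and \eqref{gain} holds with $N$ arbitrary.
\end{proof}

\noindent\textbf{Remark 3.} In these examples the kernel \eqref{ker} is even: it is an Epanechnikov kernel with two distant copies, each of mass $ah^2$. Although the constant can improve without bound, Lemma \ref{l1} a) shows that the rate $n^{-2/5}$ still requires $\int\sqrt f<\infty$ and $f'$ of bounded variation.

\medskip
Theorem \ref{t2} might suggest that no universal lower bound survives. The last theorem shows that one does, and identifies it. Let $\mathcal U$ be the set of nonincreasing functions $u\not\equiv0$ on $[0,1]$ with $u'$ absolutely continuous and $u'(0)=u'(1)=u(1)=0$. Define
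\begin{equation}\label{cstar}
\lambda=\inf_{u\in\mathcal U}\frac{\int_0^1\Psi(u'',1)}{\big(\int_0^1u^{1/3}\big)^{3/5}},\qquad c_*=\Big(\frac{12}{125}\Big)^{1/5}\lambda.
\end{equation}

\begin{theorem}\label{t3}
Every density $f$ on $\R$ satisfies $\liminf n^{2/5}R_n^+(f)\ge c_*$. The constant is sharp even for the Epanechnikov kernel:
$$\inf_{f\in\mathcal F}C_+(f)=\inf_{f\in\mathcal F}C_E(f)=c_*.$$
Moreover, $0.985<c_*<0.995$.
\end{theorem}
\begin{proof}
\emph{Step 1: a homogeneous form of \eqref{cstar}.} Let $u$ be nonincreasing on $[0,1]$, with $u'$ absolutely continuous and $u'(0)=u(1)=0$. Then, for $v>0$,
\begin{equation}\label{hom}
\int_0^1\Psi(u'',v)+|u'(1)|\ge\lambda v^{4/5}\Big(\int_0^1u^{1/3}\Big)^{3/5}.
\end{equation}
If $u'(1)=0$, this is \eqref{cstar} applied to $u/v$. In general, apply that case to $u_\delta(s)=-\int_s^1u'(t)\min\{1,(1-t)/\delta\}dt$. As $\delta\to0$, $u_\delta\to u$ uniformly and $\int_0^1|u_\delta''-u''|\to|u'(1)|$, which gives \eqref{hom}.

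\emph{Step 2: the lower bound.} We may assume that $\ell=\liminf n^{2/5}R_n^+(f)$ is finite. Take $K_n$, $K$ and $B_n$ from Lemma \ref{l1}. By part a), $\rho:=\int\sqrt f<\infty$ and we may take $f$ to be Lipschitz. We integrate the bias over level sets of $f$, in the spirit of \citet{Ta}.

A superscript $*$ denotes the symmetric decreasing rearrangement. It preserves distribution functions and the Lipschitz property. It is a contraction in $L_1$, and Riesz's inequality states that $\int g_1(g_2*g_3)\le\int g_1^*(g_2^**g_3^*)$ for nonnegative $g_1,g_2,g_3$ \citep[Chapter 3]{LL}.

For $0\le s<1$ define $x(s)$ by $\int_{-x(s)}^{x(s)}\sqrt{f^*}=\rho s$, and put $F(s)=f^*(x(s))$. Then $\rho\,ds=2\sqrt{f^*}\,dx$ and $\int_0^1\sqrt F=1/\rho$. Choose increasing sets $\Omega_s$ of measure $2x(s)$ with $\{f>F(s)\}\subset\Omega_s\subset\{f\ge F(s)\}$, filling any level set of positive measure from left to right. Let $\Omega_1=\{f>0\}$. Then $\int_{\Omega_s}\sqrt f=\rho s$ and, for $s<1$, $\int_{\Omega_s}f=\int_{-x(s)}^{x(s)}f^*$. Define
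$$Q_n(s)=-\int_{\Omega_s}B_n,\qquad u_n(s)=\int_s^1Q_n.$$
The function $Q_n$ is absolutely continuous, because $B_ndx$ is absolutely continuous with respect to $\sqrt f\,dx$ on $\Omega_1$. Also $Q_n(0)=0$ and, since $\int B_n=0$, $Q_n(1)=\int_{\{f=0\}}B_n$. By Riesz's inequality,
\begin{equation}\label{Q}
Q_n(s)\ge h^{-2}\int K_n^*(t)\int_0^{h|t|}\big[f^*(x(s)-z)-f^*(x(s)+z)\big]dz\,dt.
\end{equation}
The integrand is nonnegative. Thus $Q_n\ge0$, and \eqref{hom} applies to $u_n$.

If $f^*$ is differentiable at $x(s)$, the inner integral in \eqref{Q} is $h^2t^2|(f^*)'(x(s))|+o(h^2)$, uniformly for bounded $t$. Since $K_n^*\to K^*$ in $L_1$, we get $\liminf Q_n(s)\ge\alpha_2(K^*)|(f^*)'(x(s))|$ for almost every $s$. Two applications of Fatou's lemma give
\begin{gather}
\liminf u_n(s)\ge\frac{2\alpha_2(K^*)}\rho\int_{x(s)}^\infty|(f^*)'|\sqrt{f^*}=\frac{4\alpha_2(K^*)}{3\rho}F(s)^{3/2},\notag\\
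\liminf\int_0^1u_n^{1/3}\ge\Big(\frac{4\alpha_2(K^*)}{3\rho^4}\Big)^{1/3}.\label{un}
\end{gather}
Since $\Psi$ is a norm, for $s<t$ we have
$$\int_{\Omega_t\setminus\Omega_s}\Psi\big(B_n,\|K\|_2\sqrt f\big)\ge\Psi\big(Q_n(t)-Q_n(s),\,\rho\|K\|_2(t-s)\big).$$
Divide by $t-s$, let $t\downarrow s$, integrate in $s$, and add the contribution of $\{f=0\}$. The result is
$$\int\Psi\big(B_n,\|K\|_2\sqrt f\big)\ge\int_0^1\Psi\big(u_n'',\rho\|K\|_2\big)+|u_n'(1)|.$$
Combine this with \eqref{red}, \eqref{hom} and \eqref{un}. Using $\|K\|_2=\|K^*\|_2$ and \eqref{ep}, we obtain
$$\ell+\eps^2\|f''\|\ge\lambda\big(\tfrac43\alpha_2(K^*)\|K^*\|_2^4\big)^{1/5}\ge c_*.$$
Letting $\eps\to0$ proves the first assertion.

\emph{Step 3: sharpness.} Let $u\in\mathcal U$. Adding $\delta(1-s^2)^2$ changes the quotient in \eqref{cstar} by $o(1)$ as $\delta\to0$. So we may assume $u\ge\delta(1-s)^2$ for some $\delta>0$. Put
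$$I=\int_0^1u^{1/3},\qquad x(s)=\frac I2\int_0^su^{-1/3},\qquad f(\pm x(s))=I^{-2}u(s)^{2/3}.$$
Here $x(1)<\infty$, and we set $f(x)=0$ for $|x|>x(1)$. For $0<x<x(1)$ we have $ds=2\sqrt f\,dx$, $f'=4u'/(3I^3)$ and $f''=8u''\sqrt f/(3I^3)$. Hence $\int f=1$. Since $u'(0)=u'(1)=0$, $f$ belongs to $\mathcal F$. Moreover,
$$C_E(f)=\inf_{a>0}\int_0^1\Psi\Big(\frac{8a}{3I^3}u'',\kappa a^{-1/4}\Big)ds.$$
Choose $a$ so that $8a/(3I^3)=\kappa a^{-1/4}$. The common value is $(12/125)^{1/5}I^{-3/5}$, so $\inf_{\mathcal F}C_E\le c_*$. On the other hand, $c_*\le C_+\le C_E$ on $\mathcal F$ by Step 2 and Theorem \ref{t1}.

\emph{Step 4: numerical bounds.} Let
$$m_j=\int_0^1(1-s^2)^{2j/3}ds=\frac{\sqrt\pi\,\Gamma(1+2j/3)}{2\,\Gamma(3/2+2j/3)}.$$
Then $m_1=0.739174\ldots$, $m_2=0.611861\ldots$, $m_3=8/15$ and $m_4=160m_1/247$.

For the upper bound take $u=\frac3{20}(1-s^2)^2$. Then $u''=\frac65P$ with $P=(3s^2-1)/2$, and the integrals of $P^2,P^4,P^6$ over $[0,1]$ are $\frac15,\frac3{35},\frac{53}{1001}$. Integrating $\partial_z^2\Psi(z,1)=2\varphi(z)\le\sqrt{2/\pi}\,(1-z^2/2+z^4/8)$ twice gives
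$$\Psi(z,1)\le\sqrt{2/\pi}\,\big(1+z^2/2-z^4/24+z^6/240\big).$$
Hence $\int_0^1\Psi(u'',1)<0.9074$, while $(\int_0^1u^{1/3})^3=\frac3{20}m_1^3>0.06058$. Therefore $c_*^5<0.9749<0.995^5$.

For the lower bound, let $|w|<1$, $t(w)=\Phi^{-1}((1+w)/2)$ and $\mathcal G(w)=2\varphi(t(w))$. Then
$$\Psi(z,1)\ge E\big[(z+Z)\operatorname{sgn}(Z+t(w))\big]=wz+\mathcal G(w).$$
We have $\mathcal G'(w)=-\sqrt2\operatorname{erf}^{-1}(w)$, and $\operatorname{erf}^{-1}$ is given on $(-1,1)$ by a power series with nonnegative coefficients \citep{Ca}. Thus $\mathcal G(w)=\sqrt{2/\pi}\,(1-\sum_{i\ge1}a_iw^{2i})$ with $a_i\ge0$ and $a_1=\pi/4$. Since $\mathcal G(1-)=0$, we have $\sum a_i=1$. It follows that
\begin{equation}\label{poly}
\mathcal G(w)\ge\sqrt{2/\pi}\,\big(1-\tfrac\pi4w^2-(1-\tfrac\pi4)w^4\big).
\end{equation}
Take $w(s)=1-\frac75(1-s^2)^{2/3}$. Then $w'(0)=0$ and $w''=\frac{28}{15}(1-s^2)^{-4/3}(1-s^2/3)>0$. Put $W=\int_0^1(w'')^{-1/2}$ and $\bar{\mathcal G}=\int_0^1\mathcal G(w)$. Let $u\in\mathcal U$ and $I=\int_0^1u^{1/3}$. Integration by parts, Tonelli's theorem and H\"older's inequality give, in turn,
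$$\int_0^1wu''=-\int_0^1w'u'=\int_0^1w''u\ge I^3/W^2.$$
By the inequality of arithmetic and geometric means,
$$\int_0^1\Psi(u'',1)\ge I^3/W^2+\bar{\mathcal G}\ge5\,(I^3/W^2)^{1/5}(\bar{\mathcal G}/4)^{4/5},\qquad\text{so}\qquad c_*^5\ge\frac{75\,\bar{\mathcal G}^4}{64\,W^2}.$$
Expanding in the $m_j$ gives $\int_0^1w^2<0.1296$ and $\int_0^1w^4<0.0417$. So $\bar{\mathcal G}>0.7095$ by \eqref{poly}. The power series of $(1-s^2/3)^{-1/2}$ has nonnegative coefficients and $\sqrt{3/2}-7/6<0.06$, so this function is at most $1+s^2/6+0.06s^4$ on $[0,1]$. Hence
$$W^2\le\tfrac{15}{28}\,m_1^2\big(1+\tfrac1{26}+0.06\cdot\tfrac{27}{247}\big)^2<0.3197.$$
Therefore $c_*^5>0.928>0.985^5$.
\end{proof}

\end{document}
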